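\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\qed}{\phantom{.} \hfill $\square$\medskip}

\begin{document}

\title{Upper and Lower Bounds on the Minimum Distance of\\ Structured LDPC Codes and their Subcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary codes of length $n$ with parity-check matrix $[\bC\,\vert\,\bM]$, where $\bC$ is the circulant incidence matrix of a cycle and $\bM$ has column weight $r\ge3$ and no zero row. Put $\rho=((\nu+\log n)/n)^{2/r}$ and suppose $\rho\le1$. We prove that every non-zero subcode of codimension at most $\nu$ has minimum distance $O(n\rho\log^{1-2/r}(2/\rho))$, with a constant independent of $r$ and $\nu$. For the code itself and $r\le\log n$ this gives $O(\frac1r n^{1-2/r}\log n)$, which improves the bound $O(n^{\frac{r-2}{r-1}+\epsilon})$ of Arnault et al. Conversely, distance $\Omega(n\rho)$ is attained by subcodes of codes of rate close to $1/2$, for $r$ up to about $\log n$ and $\nu$ up to about $n/4$. We also show that, for fixed $r$, the distance stays polynomially sublinear when $\bC$ is any circulant of fixed column weight.
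\end{abstract}

\section{Introduction}

This note concerns LDPC codes with a parity-check matrix $[\bC\,\vert\,\bM]$, in which the columns of $\bC$ are the edges of a cycle and the columns of $\bM$ have weight $r\ge3$. The cycle allows encoding in linear time, but it limits the minimum distance. We ask how severe this limit is, and how much of the loss can be recovered by adding $\nu$ arbitrary parity checks, for instance those of an outer BCH code.

For fixed $r$, Tillich and Z\'emor \cite{TZ06} proved the upper bound $O(n^{1-1/r})$, and showed that the typical distance is $\Omega(n^{1-2/r})$ when $\bM$ also has constant row weight. Arnault, Gaborit, Rozendaal, Saussay and Z\'emor \cite{AGRSZ25} lowered the upper bound to $O(n^{\frac{r-2}{r-1}+\epsilon})$. Two other lines of work bear on the question. For the closely related repeat-accumulate codes, Bazzi, Mahdian and Spielman \cite{BMS09} obtained $O(n^{1-1/\lceil r/2\rceil}\log n)$. Recently, Bandeira et al.\ \cite{BKNPW26} and Schmidhuber and Hastings \cite{SH26} proved the hypergraph Moore bound in the form conjectured by Feige. Grouping consecutive rows of $\bM$ and applying that bound yields $O(n^{1-2/r}\log n)$ for every fixed $r$. We regard this consequence as the benchmark.

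We extend it in two ways. Our upper bound holds for all subcodes, with the optimal power $\nu^{2/r}$ of the codimension, and it is uniform in $r$, with a leading constant that decays like $1/r$. We also prove a lower bound, which at $\nu=0$ reads $\Omega(n^{1-2/r}\log^{2/r}n)$. The exponent $1-2/r$ is therefore optimal, and the upper bound must contain some power of $\log n$. Finally, we treat circulants of larger column weight. For fixed $r$ and $\nu=0$ our upper bound has the same order as the benchmark, and we do not close the remaining factor $\log^{1-2/r}n$ between it and our lower bound.

\section{Structured LDPC codes: Main theorems}

Logarithms are in base $2$. Let $\bC$ be the $m\times m$ binary matrix, indexed by $\Z_m$, whose column $j$ has support $\{j,j+1\}$. Let $\bM$ be a binary $m\times(n-m)$ matrix with no zero row and with all columns of weight $r\ge3$. Following \cite{AGRSZ25}, we call the kernel of $\bH=[\bC\,\vert\,\bM]$ an $(n,m,r)$-structured LDPC code. Since $(n-m)r\ge m$, we have
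\begin{equation}\label{eq:rate}
n-m\ge \frac{n}{r+1}\ge 2^{-r}n .
\end{equation}
A subcode of codimension at most $\nu$ is obtained by appending $\nu$ rows to $\bH$. These rows need not be sparse. Throughout, we write
\[
\rho=\left(\frac{\nu+\log n}{n}\right)^{2/r}.
\]

\begin{theorem}\label{thm:upper}
Let $r\ge3$ and $0\le\nu\le n-\log n$. Every non-zero subcode of codimension at most $\nu$ of an $(n,m,r)$-structured LDPC code satisfies
\[
d_{\min}\le 2^{41}\,n\rho\left(\log\frac2\rho\right)^{1-2/r}.
\]
\end{theorem}

We have not optimised the constant. For $\nu=0$ and $r\le\log n$ we have $\log(2/\rho)\le\frac3r\log n$, so that
\[
d_{\min}=O\!\left(\frac{n^{1-2/r}\log n}{r}\right)
\]
with an absolute constant. The next result shows that, in the range it covers, the factor $n\rho$ in Theorem~\ref{thm:upper} cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $m_0$ be a sufficiently large integer, and let $3\le r\le\log m_0$ and $0\le\nu\le m_0/2$. There is an $(n,m,r)$-structured LDPC code, with $0\le m_0-m\le2m_0^{1/4}$ and $0\le 2m_0-n\le4m_0^{1/4}$, which has a non-zero subcode of codimension at most $\nu$ with $d_{\min}\ge2^{-14}n\rho$.
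\end{theorem}

One may also try to reach linear distance by using a heavier circulant. This fails as long as its weight is bounded.

\begin{theorem}\label{thm:heavy}
Fix $r\ge3$ and $s\ge2$. Replace $\bC$ by any $m\times m$ circulant of column weight $s$, and keep the assumptions on $\bM$. For $0\le\nu\le n$, every non-zero subcode of codimension at most $\nu$ satisfies
\[
d_{\min}=O\!\left(n^{1-\frac1{(r-1)(s-1)+1}}+n\,(\nu/n)^{1/r}\right),
\]
where the constant depends only on $r$ and $s$.
\end{theorem}

\section{Proof strategy}

As in \cite{TZ06,AGRSZ25}, we use the fact that two $1$'s at distance $t$ from each other are cancelled by $t$ columns of $\bC$. As in \cite{BMS09}, we make nearby positions equal by grouping them into cells.

Write $[N]=\{1,\dots,N\}$ and $V=[r]\times[N]$. A \emph{pattern} is a subset of $V$ with exactly one element in each $\{i\}\times[N]$. Families of patterns may have repeated members. A subfamily is an \emph{even cover} if every element of $V$ lies in an even number of its members.

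\begin{proposition}\label{prop:cells}
For every integer $N\ge1$, one can select at least $4^{-r}(n-m)$ columns of $\bM$ and attach a pattern to each, in such a way that every even cover $S$ is the $\bM$-part of a codeword of weight at most $|S|\left(1+\frac m{2N}\right)$.
\end{proposition}
\noindent\textit{Proof:} View the row indices as points of $[0,m)$. Cut this interval into $r$ equal arcs, and cut each arc into $N$ equal cells, all half-open. If a column has support $p_1<\dots<p_r$, the arcs containing $p_1,\dots,p_r$ form a non-decreasing sequence. There are $\binom{2r-1}{r}\le4^r$ such sequences, and we select the columns having the most frequent one. The pattern of a selected column is $\{(i,c_i):i\in[r]\}$, where $c_i$ is the number of the cell of $p_i$ within its arc.

If two patterns share $(i,c)$, the $i$-th points of the two columns are at distance less than $m/(rN)$. The $r|S|$ points of an even cover $S$ thus split into $r|S|/2$ pairs, each of which is cancelled by fewer than $m/(rN)$ columns of $\bC$. \qed

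To reach an arbitrary subcode, we produce more than $2^\nu$ short even covers. Two of the resulting codewords then lie in the same coset of the subcode, and we take their sum.

We first find one short even cover, by growing a ball in a graph whose vertices are sets. Such Kikuchi graphs come from \cite{WEM19,GKM22}, and the decomposition into bundles and the use of two copies of $V$ come from \cite{HKM23}. The interpolation and ball-growing arguments are those of \cite{BKNPW26}. Letting the number of steps shrink like $1/r$ is an idea used in \cite{SH26}. The version we need has covers shorter by a factor of order $r$ than those stated in \cite{SH26}, at a cost $2^{O(r)}$ in density, so we give a complete proof. It treats odd and even $r$ together. A sampling argument then turns one even cover into many.

\section{Proof of Theorem~\ref{thm:upper}}

\subsection*{Notation and definitions}

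Let $x\ge6$ and $L\ge1$ be integers, and put $N=Lx$, $\ell=12rL$ and $\gamma=2^{-r-3}$. In this subsection and in Lemmas~\ref{lem:dense} and~\ref{lem:sparse}, $E$ is a family of distinct patterns with
\begin{equation}\label{eq:size}
|E|\ge2^{8r}Lx^{r/2}.
\end{equation}

For $1\le i\le r$, let $h_i=\lceil\gamma x^{r/2-i}\rceil$. We run through $i=r,r-1,\dots,1$. At stage $i$, as long as some $i$-subset $Z$ of $V$ is contained in at least $2h_i$ remaining patterns, we remove exactly $2h_i$ of them and call them a \emph{bundle} with \emph{centre} $Z$. Nothing is removed at stage $r$, because the patterns are distinct. The order of the stages ensures that, for every bundle $B$ with centre $Z$,
\begin{equation}\label{eq:spread}
\text{if } Y\supsetneq Z \text{ and } |Y|\le r, \text{ then at most } 2h_{|Y|}-1 \text{ members of } B \text{ contain } Y.
\end{equation}
At the end, each element of $\{1\}\times[N]$ lies in fewer than $2h_1$ remaining patterns. At most $N(2h_1-1)\le2Lx^{r/2}$ patterns remain, so the bundles contain at least $|E|/2$ patterns.

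Let $\Omega$ be the disjoint union of two copies of $V$, so that $|\Omega|=2rLx$. Consider a bundle $B$ with centre $Z$, and put $i=|Z|$ and $q=r-i$, so that $1\le q\le r-1$. Divide $B$ into two halves of size $h_i$. The \emph{petal} $\tilde e\subset\Omega$ of $e\in B$ is the set $e\setminus Z$, placed in the first or the second copy of $V$ according to the half containing $e$. Fix a partition $\tilde e=e^-\sqcup e^+$, with $|e^-|=\lfloor q/2\rfloor$ in the first half and $|e^-|=\lceil q/2\rceil$ in the second.

We define a multigraph $G$ on the subsets of $\Omega$. Let $e$ belong to the first half of a bundle $B$ and $f$ to the second half. Let $X\subset\Omega$ satisfy
\begin{itemize}
\item[(a)] $X\cap\tilde e=e^-$ and $X\cap\tilde f=f^-$;
\item[(b)] no $g\in B\setminus\{e,f\}$ has $g^-\subset X$.
\end{itemize}
We then draw an edge from $X$ to the symmetric difference $X\triangle\tilde e\triangle\tilde f$, with \emph{colour} $B$ and \emph{label} $\{e,f\}$. This step removes $q$ elements and adds $q$ others, so the two ends are distinct sets of equal size. By (b), at most one edge of each colour starts at any given $X$. Degrees, walks and distances will ignore the direction of the edges.

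We first show that $G$ has a dense part.

\begin{lemma}\label{lem:dense}
$G$ has a non-empty subgraph $G'$ of minimum degree at least $2^{r+2}\ell$, whose vertices are sets of one and the same size, at most $\ell$.
\end{lemma}
\noindent\textit{Proof:} Let $X$ contain each element of $\Omega$ independently with probability $1/x$. Fix $B,i,q,e,f$ as above. Condition (a) has probability $x^{-q}(1-1/x)^q\ge(2x)^{-q}$. We condition on (a) and estimate the probability that (b) fails.

Let $J\subset\tilde e$ have size $j$, and consider the patterns $g\ne e$ in the first half of $B$ with $g^-\cap\tilde e=J$. If $j\ge1$, then $e$ and all these $g$ contain $Z\cup J$, so by \eqref{eq:spread} there are at most $2h_{i+j}-2$ of them. If $j=0$, there are at most $h_i-1$. In both cases there are fewer than $2\gamma x^{r/2-i-j}$, and each satisfies $g^-\subset X$ with conditional probability at most $x^{j-\lfloor q/2\rfloor}$. As $i\ge1$, we have $\lfloor q/2\rfloor\ge(r-i-1)/2\ge r/2-i$. Summing over $J$, the first half of $B$ violates (b) with probability at most
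\[
2^q\cdot2\gamma\,x^{r/2-i-\lfloor q/2\rfloor}\le2^r\gamma=\frac18 .
\]
The same estimate holds for the second half, with $f$ in place of $e$.

The conditional expectation of $|X|$ is at most $q+2rL\le\ell/4$, so $|X|>\ell$ has conditional probability at most $1/4$. Hence (a), (b) and $|X|\le\ell$ hold together with probability at least $\frac12(2x)^{-q}$. Summing over the $h_i^2$ pairs $(e,f)$ of $B$ gives at least
\[
\tfrac12h_i^2(2x)^{-q}\ge h_i\cdot\gamma x^{r/2-i}\cdot2^{-r}x^{i-r}=2^{-2r-3}x^{-r/2}h_i .
\]
The half-sizes of all the bundles add up to at least $|E|/4$. The number of edges starting at $X$, counted as $0$ when $|X|>\ell$, therefore has expectation at least
\[
2^{-2r-5}x^{-r/2}|E|\ge2^{6r-5}L\ge2^{r+2}\ell .
\]
Given its size, $X$ is uniformly distributed. So for some size at most $\ell$, the subgraph on the sets of that size has at least $2^{r+2}\ell$ times as many edges as vertices. Repeatedly deleting vertices of degree less than $2^{r+2}\ell$ cannot exhaust this subgraph, and leaves $G'$. \qed

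Fix a vertex $X_0$ of $G'$, and let $A_j$ be the ball of radius $j$ around $X_0$ in $G'$. In the absence of short even covers these balls are sparse.

\begin{lemma}\label{lem:sparse}
If $E$ has no non-empty even cover of size at most $4j+2$, then $A_j$ spans at most $2\ell|A_j|$ edges of $G'$.
\end{lemma}
\noindent\textit{Proof:} View labels as vectors of $\F_2^E$. The sum of the labels along a closed walk is an even cover. Indeed, its petals cancel because the walk is closed, and its centres cancel because it meets every bundle in an even number of patterns.

For $X\in A_j$, let $\pi(X)\in\F_2^E$ be the sum of the labels along a fixed shortest path from $X_0$ to $X$. If an edge with label $\lambda$ joins $X,X'\in A_j$, then $\pi(X)+\pi(X')+\lambda$ is an even cover of size at most $4j+2$. Hence
\begin{equation}\label{eq:consistent}
\pi(X)+\pi(X')=\lambda .
\end{equation}

For $v\in\Omega$ and $X\in A_j$ we have, over $\F_2$,
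\[
\mathbf 1[v\in X]=\mathbf 1[v\in X_0]+\sum_{e\,:\,v\in\tilde e}\pi_e(X).
\]
All the sets in $A_j$ have the same size. The indicator function of $Y\in A_j$ is thus $X\mapsto\prod_{v\in Y}\mathbf 1[v\in X]$, which is a polynomial of degree at most $\ell$ in the coordinates $\pi_e$. So the monomials of degree at most $\ell$ span the space of functions $A_j\to\F_2$, and we choose a basis of $|A_j|$ such monomials. Let $b_B$ be the number of basis monomials involving some $\pi_e$ with $e\in B$. Then $\sum_Bb_B\le\ell|A_j|$.

Consider the graph on $A_j$ formed by the edges of $G'$ of colour $B$. By \eqref{eq:consistent}, the $|A_j|-b_B$ basis monomials not involving $B$ are constant on its connected components. They are linearly independent, so there are at least $|A_j|-b_B$ components. It follows that at most $2b_B$ vertices are not isolated. At most one edge of colour $B$ starts at each of them, so there are at most $2b_B$ such edges. Summing over $B$ concludes the proof. \qed

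Comparing the two lemmas produces a short even cover.

\begin{lemma}\label{lem:one}
Every family of at least $2^{8r}Lx^{r/2}$ patterns contains a non-empty even cover of size at most $51L\log x$.
\end{lemma}
\noindent\textit{Proof:} Two equal patterns form an even cover, so we may assume that the patterns are distinct. Let $R=\lceil12L\log x\rceil$, so that $4R+2\le51L\log x$. Suppose there is no non-empty even cover of size at most $4R+2$. For $j<R$, every edge of $G'$ meeting $A_j$ lies inside $A_{j+1}$. Lemmas~\ref{lem:dense} and~\ref{lem:sparse} then give
\[
2^{r+2}\ell\,|A_j|\le4\ell\,|A_{j+1}| .
\]
Hence $|A_R|\ge2^{rR}\ge x^\ell$. But $\ell\le|\Omega|$ because $x\ge6$, so the number of subsets of $\Omega$ of size at most $\ell$ is at most $(\eu|\Omega|/\ell)^\ell=(\eu x/6)^\ell<x^\ell$. This is a contradiction. \qed

With slightly more patterns, we get exponentially many even covers of about the same size.

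\begin{lemma}\label{lem:many}
If $\nu\le rL\log x$, then every family $E$ of at least $2^{10r}Lx^{r/2}$ patterns contains more than $2^\nu$ even covers of size at most $53L\log x$.
\end{lemma}
\noindent\textit{Proof:} Put $W=\lfloor\nu/r\rfloor+1$, so that $W\le2L\log x\le Lx$. Let $E'$ be a uniformly random subfamily of size $\lfloor2^{-r}|E|\rfloor$. This size is at least $2^{8r}Lx^{r/2}+W$. By Lemma~\ref{lem:one}, we can remove from $E'$ disjoint non-empty even covers, each of size at most $51L\log x$, until their total size reaches $W$. Their union is an even cover. So $E'$ always contains an even cover of size between $W$ and $53L\log x$.

A given subfamily of size at least $W$ is contained in $E'$ with probability at most $2^{-rW}$. By the union bound, $E$ has at least $2^{rW}>2^\nu$ even covers with size in that range. \qed

It remains to choose $x$ and $L$.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:upper}:} Let $\Lambda=\log(2/\rho)\ge1$. If $\Lambda<42$, then $2^{41}\rho>1$ and the claim follows from $d_{\min}\le n$. Assume $\Lambda\ge42$. Since $\Lambda\le1+\frac23\log n$, this implies $\Lambda\le\log n$. Set
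\[
x=\left\lfloor\frac{\Lambda^{2/r}}{2^{26}\rho}\right\rfloor,\qquad L=\left\lfloor\frac{\nu}{r\log x}\right\rfloor+1 .
\]
Then $x\ge2^{-27}\Lambda^{2/r}/\rho\ge2^{\Lambda-28}\ge6$, and $\Lambda/3\le\log x\le2\Lambda$. Consequently
\[
\nu\le rL\log x,\qquad L\le\frac\nu\Lambda+1\le\frac{\nu+\log n}\Lambda,\qquad x^{r/2}\le\frac{2^{-13r}\Lambda n}{\nu+\log n}.
\]
The last two inequalities give $2^{13r}Lx^{r/2}\le n$, and in particular $Lx\le n$.

Apply Proposition~\ref{prop:cells} with $N=Lx$. By \eqref{eq:rate}, it provides at least $2^{-3r}n\ge2^{10r}Lx^{r/2}$ patterns. Lemma~\ref{lem:many} gives more than $2^\nu$ even covers, which extend to distinct codewords. Two of these lie in the same coset of the subcode. Their sum is a non-zero word of the subcode, so
\[
d_{\min}\le106L\log x\left(1+\frac m{2Lx}\right)\le159\,n\,\frac{\log x}x\le2^{36}\,n\rho\,\Lambda^{1-2/r}.
\]
\qed

\section{Proof of Theorem~\ref{thm:lower}}

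We use a first-moment estimate of the kind found in \cite{KU98,TZ06}. Instead of making the expected number of light words less than $1$, we allow it to be a small power of the length and remove those words afterwards. This is where the factor $\log^{2/r}n$ comes from.

In this section we write $m$ for $m_0$, and we put
\[
\mu=\nu+\log m\le m,\qquad d=\left\lfloor2^{-11}m(\mu/m)^{2/r}\right\rfloor .
\]
Thus $2^{-11}m^{1/3}-1\le d\le2^{-11}m$. Let $\bM$ be a random $m\times m$ matrix whose column $j$ is the sum of the $j$-th unit vector and of $r-1$ uniformly random unit vectors, all choices being independent. Call a non-zero word in the kernel of $[\bC\,\vert\,\bM]$ \emph{light} if its weight is at most $d$.

\begin{lemma}\label{lem:light}
The expected number of light words is at most $2^\nu m^{1/4}+1$.
\end{lemma}
\noindent\textit{Proof:} The only non-zero vector in the kernel of $\bC$ has weight $m$. So a light word $(\bu,\bv)$ has $w=\wt(\bv)\ge1$, and vectors $\bu$ of weight at most $d$ have distinct images $\bC\bu$. The columns of $\bC$ have even weight, so $rw$ is even, say $rw=2p$.

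Let $\bY_j$ denote a sum of $j$ independent uniform unit vectors. We list the support of $\bv$ as an ordered $w$-tuple, and extend the resulting sum to all $m^w$ tuples. This shows that the expected number of light words with $\wt(\bv)=w$ is at most
\[
\frac{m^w}{w!}\,P_p,\qquad\text{where}\quad P_p=\sum_{\wt(\bu)\le d}\Pr[\bY_{2p}=\bC\bu].
\]
Note that $P_p$ is the probability of a union of disjoint events.

Suppose first that $p\le3d$. If $\bY_{2p}=\bC\bu$ with $\wt(\bu)\le d$, then the $2p$ random positions can be paired so that the cyclic distances add up to at most $d$. To see this, pair equal positions as long as possible; those left are the endpoints of the runs of $1$'s in $\bu$. There are $(2p)!/(2^pp!)\le2^pp!$ pairings. For each of them the $p$ differences are independent and uniform in $\Z_m$, and at most $2^p\binom{d+p}p$ integer vectors of length $p$ have $\ell_1$-norm at most $d$. Hence
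\[
P_p\le\left(\frac{4(d+p)}m\right)^p\le\left(\frac{16d}m\right)^{rw/2}.
\]
Summing over $w$, these terms contribute at most
\[
\exp\left(m(16d/m)^{r/2}\right)\le\exp(\mu/8)\le2^\nu m^{1/4}.
\]

Suppose now that $p>3d$. For every $\by\in\F_2^m$, conditioning on all but $6d$ summands gives
\[
\Pr[\bY_{2p}=\by]\le\max_{\by'}\Pr[\bY_{6d}=\by']=\Pr[\bY_{6d}=\mathbf 0]\le(6d/m)^{3d}.
\]
The equality is the Cauchy--Schwarz inequality applied to two independent copies of $\bY_{3d}$. The last step is a union bound over pairings. Both the number of vectors $\bu$ and $\sum_{w\le d}m^w/w!$ are at most $(\eu m/d)^d$. These terms therefore contribute at most $(216\,\eu^2d/m)^d\le1$. \qed

\noindent\textit{Proof of Theorem~\ref{thm:lower}:} Append $\nu$ independent uniformly random parity checks. A given non-zero word satisfies them with probability $2^{-\nu}$, so on average at most $m^{1/4}+1$ light words survive. Call a column of $\bM$ \emph{defective} if its $r$ positions are not distinct. On average there are at most $\binom r2\le\log^2m$ defective columns. For large $m$ we can thus fix an outcome in which surviving light words and defective columns number at most $z=2m^{1/4}$ in total.

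Delete the defective columns, together with one column of $\bM$ from the support of each surviving light word. All remaining columns of $\bM$ have weight $r$. The $\nu$ extra checks, restricted to the remaining coordinates, define a subcode with no light word. Its dimension is at least $m-z-\nu>0$.

Row $j$ of $\bM$ can only have become zero if column $j$ was deleted, so there are at most $z$ zero rows. Such a row forces two consecutive coordinates of $\bu$ to be equal. We delete the row and replace the two corresponding columns of $\bC$ by their sum, which shortens the cycle by one. This operation induces a linear bijection on codewords, and it lowers each weight by at most $1$.

After removing all zero rows, we have an $(n',m',r)$-structured LDPC code with $m-z\le m'\le m$ and $2m-2z\le n'\le2m$. It has a non-zero subcode of codimension at most $\nu$ whose minimum distance, for large $m$, is at least
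\[
d-z\ge2^{-13}m^{1-2/r}\mu^{2/r}\ge2^{-14}\,(n')^{1-2/r}(\nu+\log n')^{2/r}.
\]
The last step uses $n'\le2m$ and $\nu+\log n'\le2\mu$. \qed

\section{Proof of Theorem~\ref{thm:heavy}}

Nearby $1$'s need no longer cancel. Instead we compare the volume of a region with its boundary, as is done for geometrically local codes in \cite{BPT10}. Put $q=s-1$. After a cyclic shift of the columns, column $y$ of $\bC$ has support $y+\{0,a_1,\dots,a_q\}$. For $U\subset\Z_m$, let $\partial U=\bigcup_i(U+a_i)\setminus U$.

\begin{lemma}\label{lem:boundary}
For every integer $t\ge1$ there is a non-empty $B\subset\Z_m$ with $|B|\le t^q$ and $|\partial B|\le q|B|/t$.
\end{lemma}
\noindent\textit{Proof:} Let $F(y)$ be the number of $z\in\{0,\dots,t-1\}^q$ with $\sum_iz_ia_i=y$ in $\Z_m$. For $j\ge1$, let $B_j=\{y:F(y)\ge j\}$. Then $\sum_j|B_j|=t^q$. Shifting the box by one in direction $i$ adds only $t^{q-1}$ new points, so
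\[
\sum_j|(B_j+a_i)\setminus B_j|=\sum_y\max\{F(y-a_i)-F(y),0\}\le t^{q-1}.
\]
Thus $\sum_j|\partial B_j|\le\frac qt\sum_j|B_j|$, and some non-empty $B_j$ has the required properties. \qed

\noindent\textit{Proof of Theorem~\ref{thm:heavy}:} Let
\[
\theta=n^{-\frac1{(r-1)q+1}}+(\nu/n)^{1/r},\qquad t=\left\lceil(c\theta m)^{1/q}\right\rceil,
\]
where $c\ge1$ is a constant to be chosen. We must show that $d_{\min}=O(\theta n)$. Note that $t\le2(c\theta n)^{1/q}$ and $\nu\le\theta n$. If $t^q>m$, the Singleton bound $d_{\min}\le m+\nu+1$ suffices. So assume $t^q\le m$.

Take $B$ from Lemma~\ref{lem:boundary} and put $T=\lfloor t^q/|B|\rfloor$, so that $t^q/2\le T|B|\le t^q$. Let $U_1,\dots,U_r$ be independent sets, each a union of $T$ independent uniformly random translates of $B$, and let $U$ be their union. We always have $|U|\le rt^q$ and $|\partial U|\le rqt^{q-1}$. A given point lies in $U_i$ with probability at least
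\[
1-\exp\left(-\frac{t^q}{2m}\right)\ge\frac{t^q}{4m}\ge\frac{c\theta}4 .
\]
A column of $\bM$ is supported in $U$ whenever its $i$-th point lies in $U_i$ for every $i$. By \eqref{eq:rate}, some choice of $U$ therefore contains the supports of at least $(c/4)^rn\theta^r/(r+1)$ columns of $\bM$.

Put $K=rqt^{q-1}+\nu+1$. The definition of $\theta$ gives $n\theta^r\ge\nu$ and $n\theta^r\ge(\theta n)^{1-1/q}\ge1$. Hence $K\le(rq2^{q-1}c+2)\,n\theta^r$. If $c$ is large enough in terms of $r$ and $q$, then $U$ contains the supports of at least $K$ columns of $\bM$.

Take $K$ of these columns, together with the columns of $\bC$ indexed by $U$. These $|U|+K$ columns vanish outside the rows in $U\cup\partial U$ and the $\nu$ extra rows, which number fewer than $|U|+K$. They are therefore linearly dependent, and $d_{\min}\le|U|+K=O(t^q+\nu)=O(\theta n)$. \qed

\end{document}
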